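\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\algrenewcommand\algorithmicrequire{\textbf{Parameters:}}
\usepackage{natbib}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{observation}{Observation}[section]

\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}[1]{\mathbf{1}_{#1}}

\title{The Competition Complexity of Correlated Prophet Inequalities\\ to Within One Copy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

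\begin{abstract}
We study how many independent copies of a sequence of $n$ arbitrarily correlated rewards an online algorithm needs in order to earn a $1-\eps$ fraction of the expected maximum of one copy. Ezra and Garbuz showed that $n+\log n+\log\log(1/\eps)+O(1)$ copies suffice, and left the leading constant open when $n$ and $\log\log(1/\eps)$ are comparable. We prove that for every $n\ge2$ and every $\eps\in(0,1)$, the answer differs by at most one from
\[
\bigl\lceil(1-\eps)n+\log_2\log_2(8/\eps)\bigr\rceil-2 .
\]
More precisely, it equals $\lceil(1-\eps)n+\gamma_\infty(\eps)-O(1/n)\rceil$, where $\gamma_\infty$ is given by an explicit scalar recursion and the error is uniform in $\eps$. Our algorithm uses exactly the optimal number of copies for every $n$ and $\eps$. It selects a reward with probability $1-\eps$, and the selected reward is distributed as the prophet's. We also determine the competition complexity under adversarial arrival orders exactly.
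\end{abstract}

\section{Introduction}

A prophet inequality compares two ways of picking one of $n$ random rewards whose distribution is known. A decision-maker sees the rewards in sequence and cannot return to one she has passed over, while a prophet takes the largest. For independent rewards, the decision-maker can secure half of the prophet's expectation \citep{KS77}, even with one fixed threshold \citep{SC84}. For arbitrarily correlated rewards, the best guarantee falls to $1/n$ \citep{HK83}.

Competition complexity measures this disadvantage in extra opportunities. The decision-maker receives $k$ independent copies of the instance, the prophet receives one, and we ask how large $k$ must be for the decision-maker to reach a $1-\eps$ fraction of the prophet's value. The answer is $\Theta(\log\log(1/\eps))$ for i.i.d.\ rewards \citep{BCDV22}, and also for independent rewards whose copies arrive block by block \citep{BCDEFV24}.

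\citet{EG24} posed the question for correlated rewards, and theirs are the best bounds we know of. Their main theorem gives an algorithm that uses
\begin{equation}\label{eq:old}
n+\lceil\log n+\log\log(1/\eps)\rceil+3
\end{equation}
copies. They prove two separate lower bounds. The first is $(1-\eps)n-1$. The second has the form $\log\log(1/\eps)-O(1)$, concerns stochastic dominance, and uses an instance with more than $1/\eps$ rewards. These bounds do not say whether the two costs add up. Accordingly, their Remark~6.1 leaves open the leading constant for $n=\Theta(\log\log(1/\eps))$. The bounds also do not say whether the $\log n$ term is needed. This paper answers both questions.

\subsection{Our Contribution}

\paragraph{Structural Contribution.}
When a reward arrives, one can compute the conditional probability that it is the maximum of its copy. We call the running sum of these probabilities the \emph{load}. Setting one threshold per copy on the \emph{values} leads to unbounded competition complexity \citep[Proposition~6.3]{EG24}. We show that setting one random threshold per copy on the \emph{load} attains the optimal competition complexity, for every $n$ and $\eps$. The resulting algorithm reproduces the distribution of the prophet's value, except for a probability $\eps$ of selecting nothing. In the worst case, this guarantee therefore costs no more copies than approximating the expectation.

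\paragraph{Quantitative Contribution.}
Table~\ref{tab:results} compares our bounds with the earlier ones.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
 & \citet{EG24} & This paper\\ \hline
Blocks, upper bound & $n+\lceil\log n+\log\log\frac1\eps\rceil+3$ & $\lceil(1-\eps)n+\log\log\frac8\eps\rceil-1$\\ \hline
Blocks, lower bound & $(1-\eps)n-1$ & $\lceil(1-\eps)n+\log\log\frac8\eps\rceil-3$\\ \hline
Adversarial, upper bound & $\lceil n/\eps\rceil$ & $\lceil(n-1)(1-\eps)/\eps\rceil$\\ \hline
Adversarial, lower bound & $(n-1)/(3\eps)$ for $\eps<\frac12$ & $\lceil(n-1)(1-\eps)/\eps\rceil$\\ \hline
\end{tabular}
\caption{Bounds on the competition complexity that hold for each $n\ge2$. The new bounds are Theorems~\ref{thm:main} and~\ref{thm:adv}.}
\label{tab:results}
\end{table}

In the block model, the $\log n$ term is unnecessary and the coefficient of $n$ is $1-\eps$. The linear and doubly logarithmic costs do add up, in every regime and already for $n=2$.

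The remaining additive gap closes as $n$ grows. Let $x_0=0$, let $x_j$ be the positive solution of
\begin{equation}\label{eq:x}
x_j+e^{-x_j}=x_{j-1}+\frac1{1-\eps},
\qquad\text{and set}\qquad
\gamma_\infty(\eps)=(1-\eps)\sum_{j\ge1}e^{-x_j}.
\end{equation}
We show that the competition complexity is $\lceil(1-\eps)n+\gamma_\infty(\eps)-O(1/n)\rceil$. For each rational $\eps$ and all sufficiently large $n$, it is exactly $\lceil(1-\eps)n+\gamma_\infty(\eps)\rceil$. For general $n$ our exact expression involves a supremum, which we bound but do not evaluate in closed form.

The algorithm behind~\eqref{eq:old} has the stronger property of dominating the prophet up to the $\eps$-quantile. We obtain that property with $n+\lceil\log\log(8/\eps)\rceil-1$ copies (Proposition~\ref{prop:quantile}).

\subsection{Our Techniques}

\paragraph{Block Arrival Model.}
The conditional probabilities that make up the load were used by \citet{EG24} in their online contention resolution scheme. In our language, their scheme stops when the load crosses a uniform point of $[0,n]$. They apply it only to the highest values, and then switch to value thresholds whose quantiles are repeatedly squared.

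We cut $[0,n]$ into intervals and give one interval to each copy, starting from the top. The length of an interval is proportional to the probability of reaching its copy, so all points of $[0,n]$ are used at the same rate. Early copies rarely stop, and each covers a length close to $1/(1-\eps)$. This gives the linear term. Near zero, the endpoints of the intervals are roughly squared at each step. This gives the doubly logarithmic term.

For the lower bound, we turn any load on which this procedure needs more than $k$ copies into a martingale instance on which every algorithm needs more than $k$ copies. It then remains to construct unfavorable loads. We use mixtures of nested instances, in which the first step reveals the component and different components handle different scales.

\paragraph{Adversarial Arrival Model.}
Here we keep the algorithm and the hard instance of \citet{EG24}. A different threshold, a sharper analysis, and a rescaling of the instance make the two bounds meet.

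\subsection{Further Related Work}

\paragraph{Correlations and Resource Augmentation.}
\citet{HK83} found the sharp inequalities for one copy of an arbitrarily dependent bounded sequence. The use of martingales as hard instances, and the nested form of those martingales, come from their work. Restricted forms of dependence are studied by \citet{ISW20}, \citet{CGLW21} and \citet{CFJ26}. Competition complexity has recently been analyzed for multiple selections \citep{CPV26} and for cost minimization \citep{AB26}, in both cases with independent values.

\paragraph{Random Times and Sampling.}
In probability theory, the load is the dual optional projection of the time of the maximum. A classical fact going back to Az\'ema is that the terminal value of such a projection is exponentially distributed when the random time avoids all stopping times; see \citet{Nik06} and \citet{Kar15} for this theory. Lemma~\ref{lem:exp} is the corresponding inequality in discrete time, and we include its short proof. Sampling a target distribution one slice per attempt is the idea of greedy rejection sampling \citep{HJMR10}. Our algorithm applies a similar slicing, from the top down, to the load.

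\section{Model}\label{sec:model}

\paragraph{Correlated Prophet Inequality.}
An instance is a known distribution $F$ of a vector $v=(v_1,\ldots,v_n)$ of nonnegative rewards, with $\OPT=\E[\max_iv_i]<\infty$. We allow atoms and ties, and write $v_{\le i}=(v_1,\ldots,v_i)$. In the \emph{block model}, $k$ independent samples of $F$ arrive one after another, each in the order $1,\ldots,n$. An online algorithm, possibly randomized, may accept one reward at the moment it arrives. We write $\ALG$ for the accepted value, with $\ALG=0$ if there is none.

\begin{definition}[Competition Complexity]
For $\eps\in(0,1)$, let $k(n,\eps)$ be the least positive integer $k$ such that every instance with $n$ rewards admits an online algorithm on $k$ copies with $\E[\ALG]\ge(1-\eps)\OPT$.
\end{definition}

We write $\log$ for the binary logarithm and $\ln$ for the natural one, and put
\[
\beta=\frac1{1-\eps},\qquad \eta=\beta-1=\frac{\eps}{1-\eps}.
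\]

\paragraph{Loads.}
Consider a filtration $\cF_1\subseteq\dots\subseteq\cF_n$ and a random index $\sigma\in[n]$, which need not be a stopping time. Define
\[
\pi_i=\Pr[\sigma=i\mid\cF_i],\qquad A_i=\pi_1+\dots+\pi_i,\qquad A_0=0 .
\]
We call $A=A_n$ an \emph{$n$-step load}, and write $A\in\cA_n$. It satisfies $0\le A\le n$ and $\E[A]=1$. For every nonnegative adapted sequence $X_1,\ldots,X_n$,
\begin{equation}\label{eq:proj}
\E[X_\sigma]=\E\Bigl[\sum_{i=1}^n\pi_iX_i\Bigr].
\end{equation}
Clearly $\cA_n\subseteq\cA_{n+1}$. A countable mixture of $n$-step loads is again an $n$-step load, since the chosen component can be revealed in $\cF_1$. The \emph{load of an instance} is obtained by letting $\cF_i$ be generated by $v_{\le i}$ and letting $\sigma$ be the first index of a maximum reward.

\paragraph{Levels.}
For a nonnegative random variable $A$ of mean $1$, let
\[
S_A(a)=\E[(A-a)^+],\qquad D_A(a)=\E[(a-A)^+]=a-1+S_A(a).
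\]
The function $D_A$ is nondecreasing, $1$-Lipschitz and at least $(a-1)^+$. It vanishes at $0$ and is strictly increasing wherever it is positive. Hence there are unique \emph{levels} $z_0=0,z_1,z_2,\ldots$ satisfying
\begin{equation}\label{eq:levels}
D_A(z_j)=z_{j-1}+\eta,\qquad\text{or equivalently}\qquad z_j-z_{j-1}=\beta-S_A(z_j).
\end{equation}
Each increment is at least $\eta>0$. The \emph{delay} of $A$ is
\begin{equation}\label{eq:delay}
\Gamma(A)=\sum_{j\ge1}S_A(z_j)=\sup_{j\ge0}\,(j\beta-z_j),
\qquad\text{and we set}\qquad
\gamma_n(\eps)=(1-\eps)\sup_{A\in\cA_n}\Gamma(A).
\end{equation}
A standard exponential variable has $S_A(a)=e^{-a}$ for $a\ge0$, and we write
\[
D(a)=a-1+e^{-a}
\]
for its function $D_A$. Its levels are the numbers $x_j$ in~\eqref{eq:x}, and its delay is $\beta\gamma_\infty(\eps)$.

\begin{observation}\label{obs:count}
For $A\in\cA_n$, we have $z_k\ge n$ if and only if $k\ge(1-\eps)(n+\Gamma(A))$.
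\end{observation}
\begin{proof}
If $z_k\ge n$, then $S_A(z_j)=0$ for $j\ge k$, so $k\beta=z_k+\Gamma(A)\ge n+\Gamma(A)$. Otherwise, $k\beta\le z_k+\Gamma(A)<n+\Gamma(A)$.
\end{proof}

\begin{observation}\label{obs:compare}
If $b_0\ge0$ and $D_A(b_j)\ge b_{j-1}+\eta$ for all $j\in[m]$, then $z_m\le b_m$. In particular, $\Gamma(A)\ge m\beta-b_m$.
\end{observation}
\begin{proof}
If $z_{j-1}\le b_{j-1}$, then $D_A(b_j)\ge D_A(z_j)>0$, and hence $z_j\le b_j$.
\end{proof}

\paragraph{Adversarial Orders.}
In this model, the $nk$ rewards arrive in an arbitrary order that is fixed before the values are drawn. The algorithm sees the identity of each arriving reward. We refer to the copies of $v_i$ as the rewards of \emph{type} $i$.

\section{Competition Complexity of Correlated Prophet Inequality}\label{sec:block}

Algorithm~\ref{alg:load} is our algorithm for the block model. Its rounds are numbered downwards, so round $j$ begins when $j$ copies remain.

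\begin{algorithm}[ht]
\caption{Thresholds on the Load}\label{alg:load}
\begin{algorithmic}[1]
\Require{the loss $\eps$ and the number of copies $k$}
\State Compute the levels $z_0,\ldots,z_k$ of the load of $F$
\For{round $j=k,k-1,\ldots,1$}
\State Draw $\theta$ uniformly from $(z_{j-1},z_j)$, and set $a=0$
\For{$i=1,\ldots,n$}
\State Observe reward $v_i$ of the current copy, and add $\Pr[\sigma=i\mid v_{\le i}]$ to $a$
\If{$a>\theta$}
\State Return $v_i$
\EndIf
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following hold for all $n\ge2$ and $\eps\in(0,1)$.
\begin{enumerate}
\item[(a)] $k(n,\eps)=\lceil(1-\eps)n+\gamma_n(\eps)\rceil$. For every instance and every $k\ge k(n,\eps)$, Algorithm~\ref{alg:load} satisfies
\begin{equation}\label{eq:exact}
\Pr[\ALG\ge y]=(1-\eps)\Pr[\max_iv_i\ge y]\qquad\text{for all }y>0.
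\end{equation}
\item[(b)] $\log\log\frac8\eps-3\le\gamma_n(\eps)\le\gamma_\infty(\eps)\le\log\log\frac8\eps-1$.
\item[(c)] $\gamma_n(\eps)\ge\gamma_\infty(\eps)-C/n$.
\end{enumerate}
\end{theorem}

\begin{corollary}
For all $n\ge2$ and $\eps\in(0,1)$, the number $k(n,\eps)$ is within one of $\lceil(1-\eps)n+\log\log\frac8\eps\rceil-2$. If $\eps$ is rational, then $k(n,\eps)=\lceil(1-\eps)n+\gamma_\infty(\eps)\rceil$ for all sufficiently large $n$.
\end{corollary}
\begin{proof}
The first claim follows from (a) and (b). For the second, let $t_n=(1-\eps)n+\gamma_\infty(\eps)$. The positive numbers $t_n-(\lceil t_n\rceil-1)$ take finitely many values, so they exceed $C/n$ for large $n$. Now use (c).
\end{proof}

This section proves the upper bounds in Theorem~\ref{thm:main}, and Section~\ref{sec:hard} proves the lower bounds.

\paragraph{Approximation.}
We begin with the distribution of the algorithm's output.

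\begin{lemma}\label{lem:alg}
If $z_k\ge n$, then Algorithm~\ref{alg:load} satisfies~\eqref{eq:exact}.
\end{lemma}
\begin{proof}
We first show, by downward induction, that round $j$ is reached with probability
\begin{equation}\label{eq:reach}
1-(1-\eps)S_A(z_j)=(1-\eps)(z_j-z_{j-1}),
\end{equation}
where the two expressions agree by~\eqref{eq:levels}. For $j=k$ this holds because $S_A(z_k)=0$. Given that round $j$ is reached, the algorithm stops in it with probability
\[
\Pr[A>\theta]=\frac{1}{z_j-z_{j-1}}\int_{z_{j-1}}^{z_j}\Pr[A>a]\,da=\frac{S_A(z_{j-1})-S_A(z_j)}{z_j-z_{j-1}}.
\]
The unconditional probability of stopping in round $j$ is thus $(1-\eps)(S_A(z_{j-1})-S_A(z_j))$. Subtracting this from~\eqref{eq:reach} completes the induction.

Within a round, reward $i$ is selected exactly when $A_{i-1}\le\theta<A_i$. The event of reaching a round is independent of that round's values and threshold. Writing $|\cdot|$ for length, we get
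\begin{align*}
\Pr[\ALG\ge y]
&=\sum_{j=1}^k(1-\eps)(z_j-z_{j-1})\,
\E\Bigl[\sum_{i=1}^n\ind{v_i\ge y}\frac{|[A_{i-1},A_i)\cap(z_{j-1},z_j)|}{z_j-z_{j-1}}\Bigr]\\
&=(1-\eps)\,\E\Bigl[\sum_{i=1}^n\pi_i\ind{v_i\ge y}\Bigr]
=(1-\eps)\Pr[v_\sigma\ge y].
\end{align*}
The second equality uses $A_n\le n\le z_k$, and the third is~\eqref{eq:proj}.
\end{proof}

By Observation~\ref{obs:count}, the lemma applies to every instance once $k\ge(1-\eps)n+\gamma_n(\eps)$. Integrating~\eqref{eq:exact} over $y$ gives $\E[\ALG]=(1-\eps)\OPT$. This proves the upper bound in part (a).

\paragraph{Number of Rounds.}
The exponential distribution bounds all loads, whatever the number of steps.

\begin{lemma}\label{lem:exp}
Every load $A$ satisfies $S_A(a)\le e^{-a}$ for $a\ge0$. Consequently, $\gamma_n(\eps)\le\gamma_\infty(\eps)$.
\end{lemma}
\begin{proof}
Pointwise, $(A-a)^+\le\sum_i\pi_i\ind{A_i>a}$. Taking expectations and using~\eqref{eq:proj},
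\[
S_A(a)\le\Pr[A_\sigma>a]\le\Pr[A>a].
\]
The function $S_A$ is Lipschitz, with derivative $-\Pr[A>a]$ almost everywhere. So $e^aS_A(a)$ is nonincreasing, and it equals $\E[A]=1$ at $a=0$.

It follows that $D(z_j)\ge D_A(z_j)=z_{j-1}+\eta$. Observation~\ref{obs:compare}, applied to the exponential distribution, gives $x_j\le z_j$ for all $j$. Hence $\Gamma(A)\le\sum_{j\ge1}e^{-x_j}$.
\end{proof}

To estimate this sum, we compare $D$ with a slightly larger function that becomes exact squaring after a change of variable.

\begin{lemma}\label{lem:sum}
Let $y_0,y_1,\ldots$ be positive numbers with $D(y_j)\ge y_{j-1}$ for all $j\ge1$. Then
\[
\sum_{j\ge1}e^{-y_j}\le\log\log\Bigl(4+\frac8{y_0}\Bigr)-1 .
\]
\end{lemma}
\begin{proof}
Let $\lambda=\ln2$, $\kappa=2\lambda-1$ and $\rho=1-\lambda$. For $a>0$, write $s=2^{-a}$ and define
\[
\widetilde S(a)=\log\frac{1+\kappa s^2}{1-\rho s},\qquad
\widetilde D(a)=a-1+\widetilde S(a),\qquad
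p(a)=\frac{1-s}{1+\kappa s}.
\]
Lemma~\ref{lem:major} in the appendix shows that $\widetilde S(a)\ge e^{-a}$, so $\widetilde D\ge D>0$. The function $p$ is an increasing bijection from $(0,\infty)$ to $(0,1)$. Since $\kappa+2\rho=1$, the number $s'=2^{-\widetilde D(a)}=2s(1-\rho s)/(1+\kappa s^2)$ satisfies
\[
1-s'=\frac{(1-s)^2}{1+\kappa s^2},\qquad 1+\kappa s'=\frac{(1+\kappa s)^2}{1+\kappa s^2}.
\]
Thus $p(\widetilde D(a))=p(a)^2$. In particular, $\widetilde D$ is strictly increasing.

Define $w_j$ by $p(w_j)=p(y_0)^{2^{-j}}$, so that $w_0=y_0$ and $\widetilde D(w_j)=w_{j-1}$. By induction $y_j\ge w_j$, because $\widetilde D(y_j)\ge y_{j-1}\ge w_{j-1}=\widetilde D(w_j)$. Therefore
\[
\sum_{j=1}^me^{-y_j}\le\sum_{j=1}^m\widetilde S(w_j)=\sum_{j=1}^m(w_{j-1}-w_j+1)=y_0+m-w_m .
\]
As $m\to\infty$, we have $w_m\to\infty$ and $2^{-m}\ln(1/p(y_0))=\ln(1/p(w_m))\sim2\lambda\,2^{-w_m}$. Put $t=2^{y_0}-1$, so that $t\ge\lambda y_0$ and $1/p(y_0)=1+2\lambda/t$. Passing to the limit,
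\[
\sum_{j\ge1}e^{-y_j}\le\log\frac{(1+t)\ln(1+2\lambda/t)}{2\lambda}
\le\log\frac{2\lambda+\ln(1+2/y_0)}{2\lambda}
=\log\log\Bigl(4+\frac8{y_0}\Bigr)-1,
\]
where the second inequality uses $t\ln(1+2\lambda/t)\le2\lambda$.
\end{proof}

Apply the lemma with $y_0=\eta$ and $y_j=x_j$ for $j\ge1$. Since $4+8/\eta\le8/\eps$, we obtain $\gamma_\infty(\eps)\le\log\log(8/\eps)-1$. This proves the upper bounds in part (b).

\paragraph{Domination up to a Quantile.}
A variant of the algorithm places all of the lost probability on the prophet's lowest values.

\begin{proposition}\label{prop:quantile}
For every instance and every $k\ge n+\log\log\frac8\eps-1$, there is an online algorithm on $k$ copies with
\[
\Pr[\ALG\ge y]=\min\bigl\{\Pr[\max_iv_i\ge y],\,1-\eps\bigr\}\qquad\text{for all }y>0 .
\]
\end{proposition}
\begin{proof}
Using an independent coin to split an atom if needed, choose a number $T$ and an event $H$ of probability $1-\eps$ with $\{\max_iv_i>T\}\subseteq H\subseteq\{\max_iv_i\ge T\}$. Replace $\pi_i$ by $\Pr[\{\sigma=i\}\cap H\mid v_{\le i}]$, so that now $\E[A]=1-\eps$. Define the levels by $z_0=0$ and $\E[(z_j-A)^+]=z_{j-1}+\eps$. Equivalently, $z_j-z_{j-1}=1-S_A(z_j)$.

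Run Algorithm~\ref{alg:load} with these probabilities and levels. If $z_k\ge n$, the proof of Lemma~\ref{lem:alg}, with the factor $1-\eps$ replaced by $1$, gives $\Pr[\ALG\ge y]=\Pr[\{\max_iv_i\ge y\}\cap H]$. This is the claimed value.

It remains to check that $z_k\ge n$. The proof of Lemma~\ref{lem:exp} now gives $S_A(a)\le(1-\eps)e^{-a}$. So the numbers $y_j=z_j+\ln\beta$ satisfy $S_A(z_j)\le e^{-y_j}$ and $D(y_j)\ge y_j-1+S_A(z_j)=y_{j-1}$. Also $y_0=\ln\beta\ge2\eps/(2-\eps)$, so $4+8/y_0\le8/\eps$. By Lemma~\ref{lem:sum},
\[
z_k=k-\sum_{j=1}^kS_A(z_j)\ge k-\log\log\frac8\eps+1\ge n.\qedhere
\]
\end{proof}

\section{The Competition Complexity under Adversarial Orders}

Both halves of the next proof refine the proof of Theorem~4.1 of \citet{EG24}.

\begin{theorem}\label{thm:adv}
Let $n\ge2$. Under adversarial orders, the largest fraction of $\OPT$ that can be guaranteed with $k$ copies is $k/(k+n-1)$. Hence the $(1-\eps)$-competition complexity is $\lceil(n-1)(1-\eps)/\eps\rceil$.
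\end{theorem}
\begin{proof}
For the algorithm, let $R=\OPT/(k+n-1)$ and $T=(k-1)R$. Since $\sum_i\E[(v_i-T)^+]\ge\OPT-T=nR$, some type $i$ has $\E[(v_i-T)^+]\ge R$. Accept the first reward of this type whose value is at least $T$. The $k$ rewards of this type are independent. Let $U_j$ be the value of the rule when $j$ of them remain, and let $q=\Pr[v_i\ge T]$. Then $U_0=0$ and
\[
U_j=\E[(v_i-T)^+]+qT+(1-q)U_{j-1}\ge R+\min\{T,U_{j-1}\}.
\]
By induction $U_j\ge jR$ for all $j\le k$, so $\E[\ALG]\ge kR$.

For the hard instance, fix $\delta\in(0,1)$ and let $v_1=1$. For $i\ge2$, let $v_i=\delta^{1-i}/k$ on an event $E_i$ of probability $\delta^{i-1}$, and $v_i=0$ otherwise, where $E_2\supseteq\dots\supseteq E_n$. Taking the last nonzero reward shows that $\OPT\ge(1-\delta)(1+(n-1)/k)$.

Present the rewards in increasing order of type. Each reward of type $1$ pays $1$ and reveals nothing. After these have passed, assign to each copy its most recently observed reward of type at least $2$, or $1/k$ if there is none yet. The sum of these $k$ numbers is a nonnegative martingale. It starts at $1$ and is always at least the arriving reward. By optional stopping, $\E[\ALG]\le1$. Letting $\delta\to0$ proves the theorem.
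\end{proof}

\section{Hardness Results}\label{sec:hard}

We return to the block model and prove the lower bounds in parts (a), (b) and (c) of Theorem~\ref{thm:main}, in that order. The first step converts a load into a hard instance.

\begin{proposition}\label{prop:dual}
Let $A\in\cA_n$ and $k\ge1$ satisfy $\Pr[A>z_k]>0$. Then there is an instance with $n$ bounded rewards on which every online algorithm with $k$ copies has $\E[\ALG]<(1-\eps)\OPT$.
\end{proposition}
\begin{proof}
For $j\in[k]$, let $q_j=\Pr[A\le z_j]$. We have $q_j>0$ because $D_A(z_j)>0$, and $q_j<1$ by assumption. Set $d_1=1$, $d_{j+1}=q_jd_j$, $V_0=0$ and $V_j=d_1+\dots+d_j$. Using the filtration and the index $\sigma$ that define $A$, let
\[
W=\sum_{j=1}^{k-1}d_j\ind{A>z_j}+\frac{d_k}{1-q_k}\ind{A>z_k},
\qquad v_i=\E[W\mid\cF_i].
\]

We first bound the algorithm. The events in the definition of $W$ are nested, so for $j\in[k]$ the variable $(W-V_{j-1})^+$ is the sum of the terms with index at least $j$. Its expectation is $\sum_{l=j}^{k-1}(d_l-d_{l+1})+d_k=d_j$. Hence $\E[\max\{W,V_{j-1}\}]=V_j$.

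Suppose inductively that no algorithm earns more than $V_{j-1}$ from $j-1$ copies. Consider an algorithm on $j$ copies. Let $\tau$ be the position it accepts in the first copy, with $\tau=\infty$ if it accepts none. The event $\{\tau=i\}$ is determined by $\cF_i$ and independent randomness, and the later copies are independent of the first. Therefore
\[
\E[\ALG]\le\sum_{i=1}^n\E[v_i\ind{\tau=i}]+V_{j-1}\Pr[\tau=\infty]
=\E[W\ind{\tau\le n}+V_{j-1}\ind{\tau=\infty}]\le V_j .
\]
So no algorithm earns more than $V_k$ from $k$ copies.

We now bound the prophet. By~\eqref{eq:proj}, and since $\pi_i$ is $\cF_i$-measurable,
\[
\OPT\ge\E[v_\sigma]=\sum_{i=1}^n\E[\pi_iv_i]=\E[AW].
\]
By~\eqref{eq:levels}, $\E[A\ind{A>z_j}]=S_A(z_j)+(1-q_j)z_j=\beta+z_{j-1}-q_jz_j$. It follows that
\begin{align*}
\E[AW]&=\sum_{j=1}^{k-1}\bigl(\beta d_j+d_jz_{j-1}-d_{j+1}z_j\bigr)+d_k\Bigl(z_k+\frac{S_A(z_k)}{1-q_k}\Bigr)\\
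&=\beta V_{k-1}+d_k\Bigl(z_k-z_{k-1}+\frac{S_A(z_k)}{1-q_k}\Bigr)
=\beta V_k+\frac{d_kq_kS_A(z_k)}{1-q_k}>\beta V_k .\qedhere
\end{align*}
\end{proof}

\paragraph{Loads from Grids.}
A \emph{grid} is a set $G=\{g_1<\dots<g_m\}$ of $m\le n-1$ positive numbers. Put $g_0=0$, $h_i=\min\{1,g_i-g_{i-1}\}$ for $i\le m$, and $h_{m+1}=1$. Toss independent coins with success probabilities $h_1,\ldots,h_{m+1}$, and let $\sigma$ be the first success. Let $\cF_i$ be generated by $\min\{\sigma,i\}$. Then $\pi_i=h_i\ind{\sigma\ge i}$ for $i\le m+1$, and the resulting $n$-step load is $h_1+\dots+h_\sigma$. We denote its two functions by $S_G$ and $D_G$. For an integer $r\ge1$, let
\[
\Phi_r(a)=a-1+\bigl((1-a/r)^+\bigr)^r .
\]

\begin{lemma}\label{lem:grid}
If $a>0$ and $G$ contains the $r-1$ points $a/r,2a/r,\ldots,(r-1)a/r$, then $D_G(a)\ge\Phi_r(a)$.
\end{lemma}
\begin{proof}
We claim that $S_G(a)=\prod_I(1-|I|)^+$ for all $a\ge0$, where $I$ ranges over the intervals into which $G$ cuts $[0,a]$. Both sides are continuous and equal $1$ at $a=0$. Let $i^*$ be the first index with $h_{i^*}=1$. For $i\le i^*$, both sides have slope $-\Pr[\sigma\ge i]=-\prod_{l<i}(1-h_l)$ on $(g_{i-1},g_{i-1}+h_i)$. Both vanish for $a\ge g_{i^*-1}+1$. This proves the claim.

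Adding a point to $G$ cannot decrease the product, because $(1-s)^+(1-t)^+\ge(1-s-t)^+$ for $s,t\ge0$. The lemma follows.
\end{proof}

The next proposition completes part (a).

\begin{proposition}\label{prop:a}
For all $n\ge2$ and $\eps\in(0,1)$, we have $k(n,\eps)\ge(1-\eps)n+\gamma_n(\eps)$.
\end{proposition}
\begin{proof}
Let $k$ be a positive integer below this bound. By Observation~\ref{obs:count}, some $A\in\cA_n$ has $z_k<n$. Choose $h\in(0,1)$ with $1+(n-1)h>z_k$. The load of the grid $\{h,2h,\ldots,(n-1)h\}$ equals $1+(n-1)h$ with positive probability.

Let $A'$ be the mixture that uses this grid with probability $\delta$, and $A$ otherwise. Then $|D_{A'}-D_A|\le\delta$ everywhere. Since $D_A$ is continuous, and strictly increasing where it is positive, induction on $j$ shows that the $j$th level of $A'$ tends to $z_j$ as $\delta\to0$. For small $\delta>0$, the $k$th level of $A'$ is therefore below $1+(n-1)h$. Proposition~\ref{prop:dual}, applied to $A'$, shows that $k$ copies do not suffice.
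\end{proof}

Two steps already produce the full doubly logarithmic delay. As $\gamma_n\ge\gamma_2$, the following completes part (b).

\begin{proposition}\label{prop:b}
For every $\eps\in(0,1)$, we have $\gamma_2(\eps)\ge\log\log\frac8\eps-3$.
\end{proposition}
\begin{proof}
We may assume that the right-hand side is positive, that is, $\eps<1/32$. Write it as $J-b$, with an integer $J\ge1$ and $b\in(\frac18,\frac98]$. Define
\[
B_0=b,\qquad B_i=2^{\,i+4-2^{i+3-b}}\quad(i\ge1).
\]
These numbers satisfy
\begin{equation}\label{eq:B}
B_1\le\frac{b^2}8+\frac{(b-1)^+}2,\qquad B_{i+1}=2^{-i-3}B_i^2\quad(i\ge1),\qquad B_J=2^{J+1}\eps\ge J\eta .
\end{equation}
The first relation is Lemma~\ref{lem:first} in the appendix. The second is immediate, and the third uses $2^{J+3-b}=\log(8/\eps)$. The first two imply that $B_i\le2$ for all $i$.

Let $A\in\cA_2$ use the one-point grid $\{B_i/2\}$ with probability $2^{-i-1}$, for $i=0,1,\ldots$. We have $\Phi_2(a)=a^2/4$ on $[0,2]$, and every grid has $D_G(a)\ge(a-1)^+$. So Lemma~\ref{lem:grid} and~\eqref{eq:B} give
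\[
D_A(B_i)\ge2^{-i-1}\frac{B_i^2}4+(1-2^{-i-1})(B_i-1)^+\ge B_{i+1}\qquad(i\ge0).
\]
Set $b_j=B_{J-j}-(J-j)\eta$ for $0\le j\le J$. Then $b_0\ge0$ and $b_J=b$. Since $D_A$ is $1$-Lipschitz, for $j\in[J]$,
\[
D_A(b_j)\ge B_{J-j+1}-(J-j)\eta=b_{j-1}+\eta .
\]
Observation~\ref{obs:compare} yields $\gamma_2(\eps)\ge(1-\eps)(J\beta-b)\ge J-b$.
\end{proof}

Finally, we prove part (c). The number of relevant scales grows without bound as $\eps\to0$, while a grid has only $n-1$ points. We therefore give most of the points to the scales near $1$, and share the rest at random.

\begin{proposition}\label{prop:c}
There is an absolute constant $C$ such that $\gamma_n(\eps)\ge\gamma_\infty(\eps)-C/n$ for all $n\ge2$ and $\eps\in(0,1)$.
\end{proposition}
\begin{proof}
Part (b) gives $\gamma_\infty-\gamma_n\le2$, so we may assume $n\ge120$. Let $J\ge0$ be the last index with $x_J\le1$. For $j\ge1$, put
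\[
\mu_j=\frac n{10}\Bigl(\frac45\Bigr)^{|j-J|},\qquad\text{so that}\qquad\sum_{j\ge1}\mu_j\le0.9\,n .
\]

\emph{Target levels.} We define $b_j=x_j+\delta_j$, with $\delta_j\ge0$, as follows. Let $b_0=0$. For $1\le j\le J$, let $b_j=e^{8/\mu_j}x_j$. For $j>J$, let
\begin{equation}\label{eq:delta}
\delta_j=\frac{\delta_{j-1}+3e^{-x_j/2}/\mu_j}{1-e^{-x_j}}.
\end{equation}

Since $x_{j-1}\le D(x_j)\le x_j^2/2$, we have $x_{J-i}\le2\cdot2^{-2^i}$ for $0\le i<J$. Also $8/\mu_{J-i}=\frac{80}n(\frac54)^i\le2^i\ln2$. Hence $b_j\le2$ for all $j\le J$.

For $j>J$, we have $x_j-x_{j-1}=\beta-e^{-x_j}>1-1/e$, so $x_{J+i}\ge0.6\,i$. Moreover $\delta_J\le e^{80/n}-1$. Unrolling~\eqref{eq:delta}, and noting that $\frac54e^{-0.3}<1$, we get
\begin{equation}\label{eq:small}
\sup_{j>J}\delta_j\le\Bigl(e^{80/n}-1+\frac{30}n\sum_{i\ge1}\bigl(\tfrac54e^{-0.3}\bigr)^i\Bigr)\prod_{i\ge1}\bigl(1-e^{-0.6i}\bigr)^{-1}\le\frac Cn .
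\end{equation}

\emph{The random grid.} Lay consecutive half-open intervals of lengths $\mu_1,\mu_2,\ldots$ along the real line. Draw $U$ uniformly from $[0,1)$, and let $m_j$ be the number of points of $U+\mathbb Z$ in the $j$th interval. Then
\[
\E[m_j]=\mu_j,\qquad|m_j-\mu_j|<1,\qquad\sum_jm_j\le\lceil0.9\,n\rceil\le n-1 .
\]
Let $G$ consist of the points $l\,b_j/(m_j+1)$ with $j\ge1$ and $1\le l\le m_j$. This random grid takes countably many values. Let $A\in\cA_n$ be the corresponding mixture. By Lemma~\ref{lem:grid}, $D_A(b_j)\ge\E[\Phi_{m_j+1}(b_j)]$. We show that $D_A(b_j)\ge b_{j-1}+\eta$ for all $j\ge1$, using the three estimates of Lemma~\ref{lem:phi} in the appendix.

\emph{Case 1: $j\le J$.} We have $\E[m_j/(m_j+1)]\ge\mu_j/(\mu_j+2)\ge e^{-2/\mu_j}$. Since $b_j\le2$, estimates (i) and (ii) give
\[
D_A(b_j)\ge e^{-2/\mu_j}D(b_j)\ge e^{-2/\mu_j}e^{12/\mu_j}D(x_j)=e^{10/\mu_j}(x_{j-1}+\eta)\ge b_{j-1}+\eta .
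\]
The last step uses $10/\mu_j=8/\mu_{j-1}$ if $j\ge2$, and $b_0=0$ if $j=1$.

\emph{Case 2: $j>J$.} By estimate (iii), the bound $m_j+1>\mu_j$, and the convexity of $D$,
\[
D_A(b_j)\ge D(b_j)-\frac{3e^{-b_j/2}}{\mu_j}
\ge D(x_j)+(1-e^{-x_j})\delta_j-\frac{3e^{-x_j/2}}{\mu_j}
=x_{j-1}+\eta+\delta_{j-1}=b_{j-1}+\eta .
\]

Observation~\ref{obs:compare} and~\eqref{eq:small} now give $\Gamma(A)\ge j\beta-x_j-C/n$ for every $j>J$. As $j\to\infty$, the quantity $j\beta-x_j=\sum_{l=1}^je^{-x_l}$ tends to $\beta\gamma_\infty(\eps)$. Multiplying by $1-\eps$ proves the proposition, and with it Theorem~\ref{thm:main}.
\end{proof}

\appendix
\section{Missing Proofs}

\begin{lemma}\label{lem:major}
The function $\widetilde S$ from the proof of Lemma~\ref{lem:sum} satisfies $\widetilde S(a)\ge e^{-a}$ for all $a\ge0$.
\end{lemma}
\begin{proof}
Let $R(s)=\ln(1+\kappa s^2)-\ln(1-\rho s)$ and $\Delta(s)=R(s)-\lambda sR'(s)$. With $s=2^{-a}$, we have $\widetilde S(a)=R(s)/\lambda$ and $\widetilde S(a)+\widetilde S'(a)=\Delta(s)/\lambda$. Since $\widetilde S(0)=1$, it suffices to show that $\Delta\ge0$ on $[0,1]$, for then $e^a\widetilde S(a)$ is nondecreasing.

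From $R(0)=0$, $R(1)=\lambda$ and $R'(1)=1$ we get $\Delta(0)=\Delta(1)=0$. Using $\rho+\lambda=1$ and $\lambda-\rho=\kappa$,
\[
\Delta'(s)=\rho R'(s)-\lambda sR''(s)
=\frac{\rho^2(1-s)}{(1-\rho s)^2}-\frac{2\kappa^2s(1-s^2)}{(1+\kappa s^2)^2}
=\frac{1-s}{(1-\rho s)^2}\bigl(\rho^2-Q(s)\bigr),
\]
where $Q(s)=2\kappa^2s(1+s)(1-\rho s)^2(1+\kappa s^2)^{-2}$. Every factor of $Q$ is log-concave on $(0,1]$. For the last factor this holds because $\ln(1+\kappa s^2)$ is convex when $\kappa s^2\le1$. Moreover $Q(0)=0$, and $Q(1)=\kappa^2>\rho^2$ because $\lambda>2/3$. So the set where $Q>\rho^2$ is an interval $(s^*,1]$. Thus $\Delta$ is nondecreasing on $[0,s^*]$ and nonincreasing on $[s^*,1]$, which gives $\Delta\ge0$.
\end{proof}

\begin{lemma}\label{lem:first}
For $b\in[\frac18,\frac98]$, we have $2^{5-2^{4-b}}\le b^2/8+(b-1)^+/2$.
\end{lemma}
\begin{proof}
With $c=\sqrt{b^2+4(b-1)^+}$, the claim is equivalent to $\log(16/c)\le2^{3-b}$.

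If $b\le1$, then $c=b$, and we need $2^b\log(16/b)\le8$. The natural logarithm of the left-hand side has second derivative $(L-1)/(bL)^2>0$, where $L=\ln(16/b)$. So it suffices to check $b=\frac18$ and $b=1$, where the values are $7\cdot2^{1/8}<8$ and $8$.

If $b=1+t$ with $0<t\le\frac18$, then $c^2\ge1+6t\ge e^{4t}$, by convexity and $e^{1/2}<\frac74$. Since $(\ln2)^2<\frac12$,
\[
\log\frac{16}c\le4-\frac{2t}{\ln2}\le4-4t\ln2\le4\cdot2^{-t}=2^{3-b}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:phi}
For every integer $r\ge1$:
\begin{enumerate}
\item[(i)] $\Phi_r(a)\ge(1-1/r)D(a)$ for $0\le a\le2$;
\item[(ii)] $D(a)/a^{3/2}$ is nondecreasing on $(0,2]$;
\item[(iii)] $\Phi_r(a)\ge D(a)-3e^{-a/2}/r$ for $a\ge0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The case $r=1$ is trivial. For $r\ge2$, both sides and their first derivatives vanish at $0$. For $0\le a<2$ we have $(r-2)\ln(1-a/r)\ge-(r-2)a/(r-a)\ge-a$. Therefore
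\[
\Phi_r''(a)=(1-1/r)(1-a/r)^{r-2}\ge(1-1/r)D''(a).
\]

(ii) We need $\varphi(a)=aD'(a)-\frac32D(a)=\frac32-\frac a2-(a+\frac32)e^{-a}$ to be nonnegative on $[0,2]$. We have $\varphi(0)=\varphi'(0)=0$ and $\varphi''(a)=(\frac12-a)e^{-a}$. So $\varphi$ is nonnegative on $[0,\frac12]$ and concave on $[\frac12,2]$. Finally, $\varphi(2)=\frac12(1-7e^{-2})>0$.

(iii) For $a\le r$, the bound $e^a\ge(1+a/r)^r$ and Bernoulli's inequality give $e^a(1-a/r)^r\ge(1-a^2/r^2)^r\ge1-a^2/r$. For $a>r$, the number $1-a^2/r$ is negative. In both cases $\Phi_r(a)\ge D(a)-a^2e^{-a}/r$. The claim follows from $a^2e^{-a/2}\le16e^{-2}<3$.
\end{proof}

\end{document}
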